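# Exploration Bonuses in Hierarchical Monte-Carlo Planning: Exact Worst-Case Rates of Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical versions of UCT and POMCP run a bandit rule inside every subtask, and a parent learns the value of a subtask from whatever that rule plays. We ask how the exploration bonuses of the different levels must be related for the search to converge. We answer this for finite trees with bounded rewards and bonuses $cN^\alpha(\log N)^\lambda/m^q$, where $N$ and $m$ count visits to the node and the action, $\alpha,\lambda\ge0$ are not both zero, and $\alpha<q$.

A subtask with tied actions can pass to its parent its own error *divided by its bonus*. For $L$ levels this gives an explicit function $E_L(n)$. If $E_L\to0$, it is the exact worst-case order of the almost sure error at the root. Otherwise there is an undiscounted MDP on which the root estimate has no deterministic almost sure limit. Thus UCB1 converges on all problems with two levels but not on all with three. The bonuses $(\sqrt N/m)^{\eta_l}$ converge on all problems exactly when $\eta_1+\dots+\eta_{L-1}<1$. We also give a different tree policy whose error is $O(\sqrt{\log\log n/n})$ at every depth. All bounds are asymptotic, with constants that depend on the problem and the run.

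## Introduction

UCT (Kocsis and Szepesvári 2006) and POMCP (Silver and Veness 2010) choose actions in a search tree by adding an exploration bonus to a value estimate. Vien and Toussaint (2015) combined them with a MAXQ task hierarchy (Dietterich 2000). In the resulting algorithms, H-UCT and H-POMCP, each subtask maximizes its own return, and the parent continues from wherever the subtask ends. They bound the bias of a two-level search by $O(\log n/n)$, adding the bias of the subtrees to that of the parent, and suggest that deeper hierarchies can be treated likewise.

However, a parent depends on more than the value of its subtask. Two routes may be equally good for a navigation task and yet end in different places. The parent's estimate then depends on how the subtask divides its simulations between them. That division is decided by comparing estimation errors with the exploration bonus, and both tend to zero. Flat search does not have this difficulty, because actions that tie at a node are also interchangeable for all its ancestors.

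In this paper we determine how many levels a given choice of bonuses can support, and at what rate. We prove an almost sure upper bound for finite hierarchical POMDPs and show that an MDP attains it. Whenever the bound does not tend to zero, we construct an MDP on which the search fails. These examples are undiscounted and contain ties. Finally, we show that a small change to action selection removes the dependence of the asymptotic rate on depth.

### Related Work

For flat search, Shah, Xie, and Xu (2020) pointed out a gap in the original analysis of UCT. They proved an $O(n^{-1/2})$ bound for the bonus $N^{1/4}/\sqrt m$ under deterministic transitions. AlphaGo Zero uses a bonus that scales as $\sqrt N/m$ (Silver et al. 2017). Grill et al. (2020) interpret visit frequencies as a regularized best response whose strength of regularization is set by the bonus. Our intuition is the same.

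Dietterich (2000) recognized that ties in a subtask matter to its parent, and required a fixed order of tie-breaking for MAXQ learning. Bai, Srivastava, and Russell (2016) give a convergence result for a hierarchical search built from a state abstraction. Sturtevant (2008) observed that UCT computes mixed strategies in multi-player games. In leader-follower bandits, Kao, Wei, and Subramanian (2022) and Yu and Chen (2024) enlarge the leader's bonus to absorb the follower's learning. Our convergence criterion does not involve the root's bonus at all.

The closest technical work concerns a single bandit. UCB divides its pulls evenly between optimal arms (Kalvit and Zeevi 2021; Khamaru and Zhang 2024), whereas several minimax-optimal index rules have unstable pull counts (Praharaj and Khamaru 2025). Fan and Glynn (2022) describe the typical number of suboptimal pulls. Chen and Lu (2025) prove a joint central limit theorem for the counts and means of two i.i.d. arms by linearizing the indices. Chen and Lu (2026) relate the variability of the counts to regret. Our Lemma 3 is a pathwise form of that linearization, which applies to returns generated by other searches and can therefore be iterated. To our knowledge, no published work determines the resulting rate or convergence criterion for a hierarchy.

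## Background

### POMDPs and Task Hierarchies

We consider a POMDP with finitely many actions and observations, bounded random rewards, and discount $\gamma\in(0,1]$. Finite MDPs are a special case. Primitive actions have level 0. Every compound task has a level in $\{1,\dots,L\}$ and calls only actions of lower level. The root task has level $L$. The observed history determines which actions are available and when a call ends. Calls run to completion, and the root ends after a bounded number of choices.

Unrolling the hierarchy gives a finite tree. A *node* $x$ is a possible history of calls, primitive actions and observations at which some task must choose an action. Its level is the level of that task. The *return at $x$* is the discounted reward from $x$ until that call of the task ends. A policy is *recursively optimal* if every task maximizes its expected return, given the policies of its subtasks.

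### Hierarchical Monte-Carlo Tree Search

As in the analysis of Vien and Toussaint (2015), the tree is fixed and each node has its own statistics. A simulation draws a state from the initial belief and descends the tree. Let $N(x)$ and $N(x,a)$ be the visit counts, and let $Q(x,a)$ be the average return at $x$ after choosing $a$. A node of level $l$ first tries every action once and afterwards chooses

$$\arg\max_a\ \big[\,Q(x,a)+B_l\big(N(x),N(x,a)\big)\big].\tag{1}$$

The bracket is the *index* of $a$. Equal indices are resolved by a fixed order or uniformly at random. The root recommends an action with the largest estimate.

We allow every bonus of the form

$$B(N,m)=\frac{g(N)}{m^q},\qquad g(N)=cN^\alpha(\log N)^\lambda,\tag{2}$$

where $c>0$, $\alpha,\lambda\ge0$, $\alpha+\lambda>0$ and $q>\alpha$. The parameters may differ between levels. H-UCT and H-POMCP use the UCB1 bonus $c\sqrt{\log N/m}$ (Auer, Cesa-Bianchi, and Fischer 2002) at every level.

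## A Task Hierarchy as a Chain of Amplifiers

With ties, different recursively optimal policies can have different values. We first name the one that the search approaches.

**Definition 1** *The* even policy *$u$ is defined from the leaves upward. Let $Q^u(x,a)$ be the expected return at $x$ when $a$ is chosen and $u$ is followed afterwards. An action is* optimal *at $x$ if it maximizes $Q^u(x,\cdot)$, and $u(\cdot\mid x)$ is uniform over the optimal actions.*

By backward induction, $u$ is recursively optimal. Three functions govern how fast the search approaches it:

$$w(n)=\sqrt{\frac{\log\log n}{n}},\qquad b_l(n)=B_l(n,n),\qquad s_l(n)=b_l(n)^{1/q_l}.$$

The first is the almost sure order of sampling noise. The second is the order of the bonus of a frequently chosen action. The third is the order of the share of visits given to a suboptimal action.

Intuitively, if the estimates of two tied actions differ by $E$, their visit shares must differ by about $E/b_l$ for their indices to agree. The subtask loses nothing by this imbalance. A parent that prefers one of the two outcomes, however, sees an error of order $E/b_l$. This suggests the following recursion.

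**Definition 2** *The* rates *of the bonuses $B_1,\dots,B_L$ are $E_1=w+s_1$ and $E_{l+1}=E_l/b_l+s_{l+1}$. Equivalently,*

$$E_l=\frac{w}{b_1\cdots b_{l-1}}+\sum_{k=1}^{l}\frac{s_k}{b_k\cdots b_{l-1}},\tag{3}$$

*where empty products equal 1. We call the first term the* sampling term *and the others the* exploration terms.

The division occurs once per level, however many steps the tasks take.

## Balanced Hierarchical Search

Rule (1) uses the estimates both to discard bad actions and to divide the visits among good ones. The amplification comes from the second use. Algorithm 1 uses estimates only to form a set of candidates, and divides visits by the counts alone. It adapts action elimination (Even-Dar, Mannor, and Mansour 2006), with eliminated actions allowed to return. It replaces (1) at every node, and the rest of the search is unchanged.

**Algorithm 1** SELECT(node $x$)

1. If some action is untried, return it.
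2. For each action set $\rho(a)=c\sqrt{\log N(x)/N(x,a)}$.
3. Call $a$ a *candidate* if $Q(x,a)+\rho(a)\ge\max_{a'}[Q(x,a')-\rho(a')]$.
4. Return a candidate with the smallest count $N(x,a)$.

## Theoretical Results

The first three theorems concern rule (1) with bonuses of the form (2). Constants in $O(\cdot)$ may depend on the problem and on the run. Complete proofs are in the supplementary material below.

**Theorem 1** *Suppose $E_L\to0$. On every problem with $L$ levels, almost surely, every action $a$ at every node $x$ of level $l$ satisfies*

$$Q(x,a)-Q^u(x,a)=O\big(E_l(N(x,a))\big).$$

*If $l<L$, then also $N(x,a)/N(x)-u(a\mid x)=O\big(E_{l+1}(N(x))\big)$. In particular, the root eventually recommends only optimal actions.*

The proof splits the error into sampling noise, the task's own suboptimal choices, and imbalances in its subtasks. None of the terms in (3) is an artifact of this argument.

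**Theorem 2** *Suppose $E_L\to0$. There is a finite undiscounted MDP with $L$ levels, and a root action whose estimate $Q_n$ after $n$ visits satisfies*

$$\liminf_{n\to\infty}\frac{Q_n-Q^u}{E_L(n)}<0\qquad\text{almost surely.}$$

The condition $E_L\to0$ is also necessary.

**Theorem 3** *Suppose $E_L\not\to0$. There is a finite undiscounted MDP with $L$ levels, and a root action with estimate $Q_n$ after $n$ visits, such that:*

1. *For every constant $v$, the probability that $Q_n\to v$ is at most $1/2$.*
2. *With probability at least $1/2$, the root recommends a suboptimal action infinitely often, and that action's share of the simulations has upper limit 1.*

*If the sampling term of $E_L$ does not tend to zero, the MDP can be chosen so that, in addition, $Q_n$ converges in probability to no constant.*

The proof shows that an action recovering from an underestimate well beyond its bonus is chosen without interruption until its count has tripled.

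We say that bonuses *support $L$ levels* if, on every problem with $L$ levels, the root estimates converge almost surely to constants. By Theorems 1 and 3, this holds exactly when $E_L\to0$.

**Corollary 1**

1. *The bonuses $B_l=c_l(\sqrt N/m)^{\eta_l}$ with $\eta_l>0$ support $L$ levels exactly when $\sigma=\eta_1+\dots+\eta_{L-1}<1$. Then $E_L$ is of order $n^{-(1-\sigma)/2}\sqrt{\log\log n}$.*
2. *A bonus of the form (2), used at all levels, supports $L$ levels exactly when $(L-1)q<1$ and $w=o(b^{L-1})$. So no such bonus supports every depth.*
3. *Fix $q_1,\dots,q_L$. If $q_l\ge1$ for some $l<L$, no choice of the other parameters supports $L$ levels. Otherwise the best attainable rate is $n^{-e+o(1)}$, where $e=\frac12\prod_{l<L}(1-q_l)$.*

Balanced search is not subject to these limits.

**Theorem 4** *Use Algorithm 1 with any $c>0$. On every problem, with any number of levels, almost surely every node and action satisfy*

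$$Q(x,a)-Q^u(x,a)=O\big(w(N(x,a))\big),\qquad N(x,a)-u(a\mid x)N(x)=O(\log N(x)).$$

By the law of the iterated logarithm, the first bound is already the order of the error in averaging a single random reward.

## Examples

### One Bonus at All Levels

Table 1 evaluates (3) for common bonuses. In each row, one additional level makes the sampling term fail to vanish, so convergence in probability fails too.

Table 1: Supported depth, and worst-case error at that depth.

| Bonus | Largest $L$ | Order of $E_L(n)$ |
|---|---|---|
| $\sqrt N/m$ | 1 | $\sqrt{\log\log n/n}$ |
| $\sqrt{\log N/m}$ | 2 | $\sqrt{\log\log n/\log n}$ |
| $N^{1/4}/\sqrt m$ | 2 | $n^{-1/4}\sqrt{\log\log n}$ |
| $(\sqrt N/m)^\eta$ | $\lceil1/\eta\rceil$ | $n^{-(1-(L-1)\eta)/2}\sqrt{\log\log n}$ |

### The Bias of Two-Level H-UCT

For UCB1, the exploration term $s_1/b_1$ is of order $\sqrt{\log n/n}$. Equation (6) below attains this term on a deterministic two-level MDP. If equal indices are resolved by a fixed order, the whole search is deterministic, so this error is its bias. The $O(\log n/n)$ bound of Vien and Toussaint (2015) therefore needs a hypothesis on ties.

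### Tuning Each Level Separately

Suppose every bonus is proportional to $1/\sqrt m$. By Corollary 1, the best exponent is $2^{-L}$. A three-level hierarchy attains it with $N^{1/4}/\sqrt m$ at the bottom, $N^{3/8}/\sqrt m$ in the middle and UCB1 at the root. Smaller values of $q$ do better: $(\sqrt N/m)^{1/(2L)}$ at all levels gives an exponent above $1/4$ for every $L$.

## Discussion

In a task hierarchy, the bonus of a subtask determines how strongly that subtask amplifies errors. Formula (3) gives the exact worst-case effect for all bonuses of the form (2), and Algorithm 1 removes it asymptotically.

The results are not uniform over problems, and we give no finite-sample bound. Theorem 3 does not say whether the estimate oscillates or settles on a random limit. Our examples use exact ties, but near-ties behave similarly for a long time. Biasing the coin in the chain leading to (5) by $\delta$ removes every tie in that chain, yet changes the law of the first $n$ simulations by only $O(\delta\sqrt n)$ in total variation. We have not tested balanced search at practical budgets.

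## Supplementary Material

### Conventions

Asymptotic statements hold almost surely unless we say otherwise. Time at a node is measured by its visit count. We drop level subscripts when discussing a single node. We use the law of the iterated logarithm (LIL) and Donsker's theorem only for sums of bounded, centered i.i.d. variables.

A *scale* is a function $Cn^a(\log n)^{a'}(\log\log n)^{a''}$ with $C>0$ and $a''\in\{0,\frac12\}$. The functions $w,b_l,s_l$ and all terms of (3) are scales, and $E_l$ is within a constant factor of its largest term.

Write $o^*(F)$ for a quantity that is $O(F(n)(\log n)^{-\delta})$ for some $\delta>0$. A scale $F$ has these properties:

- It is either $o^*(1)$ or eventually bounded away from zero.
- $F(n')=(1+o^*(1))F(n)$ whenever $n'-n=o^*(n)$.
- $F(\lfloor n/2\rfloor)=(2^{-a}+o^*(1))F(n)$.

For a node $y$, let $U(y)$ be the number of suboptimal choices made there, and let

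$$D(y)=\sum_a\big|N(y,a)-u(a\mid y)N(y)\big|.$$

Note that $U(y)\le D(y)$.

### The Upper Bound

**Lemma 1** *Under rule (1) or Algorithm 1, every action at every node is chosen infinitely often. Moreover, with $n=N(x,a)$,*

$$n\,|Q(x,a)-Q^u(x,a)|=O\Big(nw(n)+\sum_{y\in\mathcal Y}U(y)+\sum_{y\in\mathcal Y'}D(y)\Big).$$

*Here $\mathcal Y\cup\mathcal Y'$ consists of the nodes that can follow $(x,a)$ before the call containing $x$ ends. Those in $\mathcal Y$ belong to that call itself, and those in $\mathcal Y'$ to its subtasks at any lower level.*

*Proof.* Choices in a simulation depend only on earlier simulations, the current observed history and independent tie-breaking. Hence, given the earlier simulations and given that a node is reached, the hidden state has the posterior law of that node's history. The successive reward and observation pairs following a fixed primitive action at a fixed node are therefore i.i.d.

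Suppose a node is visited infinitely often but an action $a$ is chosen only finitely often. Let $a'$ be chosen infinitely often. Under (1), the bonus of $a$ exceeds that of $a'$ by an amount tending to infinity, while estimates are bounded. Under Algorithm 1, $a$ is eventually always a candidate with a smaller count than $a'$. In both cases $a'$ is eventually never chosen, a contradiction. Induction from the root proves the first claim.

Now fix $(x,a)$. Let $h(y,a')$ be the expected reward from $y$ to the end of the call containing $x$, discounted back to $x$, when $a'$ is chosen and $u$ is followed. Put $v(y)=\sum_{a'}u(a'\mid y)h(y,a')$, and put $v=0$ at the end of the call. Consider a simulation with choices $(y_0,a_0)=(x,a),(y_1,a_1),\dots$ and discounted rewards $r_t$, where $r_t=0$ if $a_t$ is compound. Telescoping gives

$$\sum_{t\ge0} r_t-Q^u(x,a)=\sum_{t\ge0}\big[r_t+v(y_{t+1})-h(y_t,a_t)\big]+\sum_{t\ge1}\big[h(y_t,a_t)-v(y_t)\big].$$

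Add this identity over the $n$ simulations through $(x,a)$. In the first sum on the right, each of the finitely many pairs $(y,a')$ contributes an initial segment, of length at most $n$, of a bounded centered i.i.d. sequence. By the LIL the total is $O(nw(n))$.

In the second sum, node $y$ contributes $\sum_{a'}N(y,a')[h(y,a')-v(y)]$. This is $O(D(y))$, since the bracket has mean zero under $u$. If $y\in\mathcal Y$, then $h(y,\cdot)$ is a positive multiple of $Q^u(y,\cdot)$. The bracket then vanishes for optimal actions, and the contribution is $O(U(y))$. ∎

**Lemma 2** *Let a node $x$ use rule (1), and write $N=N(x)$. Suppose $Q(x,a)-Q^u(x,a)=O(E(N(x,a)))$ for all $a$, where $E\to0$ is a scale. Then $U(x)=O(Ns(N))$. If also $E=o(b)$, then*

$$D(x)=O\big(Ns(N)+NE(N)/b(N)\big).$$

*Proof.* Let an action be suboptimal by $\Delta$. Eventually all estimates are within $\Delta/4$ of their values. From then on, the action is chosen only when its bonus is at least $\Delta/2$. Its count is thus $O(g(N)^{1/q})=O(Ns(N))$.

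Now let $E=o(b)$. Let $a$ be a most visited optimal action, with count $m+1$. Since $U(x)=o(N)$, the count $m$ is at least a constant fraction of $N$. Let $t$ be the time at which $a$ was last chosen. Let $m'$ be the count of another optimal action at time $t$, so that $m'\to\infty$ as $N\to\infty$. If $m'<m$, comparing indices gives

$$B(t,m')-B(t,m)=O\big(E(m')+E(m)\big).$$

For large $j\le t$ we have $B(t,j)\ge b(j)$, so the right side is $o(B(t,m'))$. Hence $m'/m\to1$. By the mean value theorem, the left side is at least $q\,b(m)(m-m')/m$. Therefore $m-m'=O(NE(N)/b(N))$.

Counts never decrease, so at time $N$ any two optimal counts differ by at most $1+O(NE(N)/b(N))$. Together with the bound on $U(x)$ and $Ns(N)\to\infty$, this proves the claim. ∎

*Proof of Theorem 1.* Since $b_l\to0$, eventually $E_l\le E_l/b_l\le E_{l+1}$. So $E_L\to0$ implies $E_l=o(b_l)$ for every $l<L$.

We use induction from the leaves. Let $x$ have level $l$ and put $n=N(x,a)$. Every node $y$ in Lemma 1 has $N(y)\le n$, and the induction hypothesis lets us apply Lemma 2 to it. For $y\in\mathcal Y$ we get $U(y)=O(ns_l(n))$. For $y\in\mathcal Y'$ of level $k<l$ we get

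$$D(y)=O\big(N(y)E_{k+1}(N(y))\big)=O(nE_l(n)),$$

because $nE_l(n)$ is eventually increasing. Lemma 1 now bounds the error at $x$ by $O(E_l(n))$. If $l<L$, Lemma 2 gives the bound on its visit frequencies. ∎

### Attaining the Rate

From here on, all constructed problems are finite MDPs with $\gamma=1$ whose state records the choices made so far. Missing intermediate levels can be filled by tasks with a single action.

A *probe of level $l$* is an action with $Q^u=0$ at a node of level $l$, together with everything that follows it until that call ends. Its *error* $X(m)$ is the average of its first $m$ returns. We give each node its own supply of randomness, so $X$ depends only on the randomness inside the probe. A probe is *steady at scale $E$* if $X=O(E)$ and

$$X(m')-X(m)=o^*(E(m))\quad\text{whenever } m'-m=o^*(m).$$

**Lemma 3** *Let a probe of level $l$ be steady at scale $E$, where $E=o(b_l)$ and $1/n=O(E(n))$. Then there is a probe of level $l+1$, steady at scale $E/b_l$, with error*

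$$\tilde X(n)=\frac{X(\lfloor n/2\rfloor)}{q_l\,2^{q_l+1}\,b_l(n)}+o^*\big(E(n)/b_l(n)\big).\tag{4}$$

*Proof.* Form a task of level $l$ whose first node offers two actions: the given probe, and an idle action that ends the call with reward 0. The new probe calls this task. It then receives $+1$ if the given probe was chosen and $-1$ otherwise. Both actions are optimal, so the new probe has $Q^u=0$.

At time $n$, let $m$ and $m'$ be the counts of the given probe and the idle action, and put $d(n)=m-m'$. Lemma 2 gives $m/n=\frac12+o^*(1)$. By the mean value theorem, the index of the probe minus that of the idle action is

$$X(m)+g(n)\big(m^{-q}-m'^{-q}\big)=X(m)-(1+o^*(1))\,q\,2^{q+1}b(n)\,\frac{d(n)}n.$$

Put $H(n)=nX(\lfloor n/2\rfloor)/(q\,2^{q+1}b(n))$. By steadiness, $d(n)\le H(n)+o^*(nE/b)$ at times when the probe is chosen. Likewise, $d(n)\ge H(n)-o^*(nE/b)$ at times when the idle action is chosen.

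For an arbitrary large $n$, let $t<n$ be the last time the probe was chosen. Since its share is $\frac12+o^*(1)$, we have $n-t=o^*(n)$. Thus

$$d(n)\le d(t)+1\le H(n)+o^*(nE/b),$$

using steadiness and $1=o^*(nE/b)$. The last choice of the idle action gives the matching lower bound.

Finally, $\tilde X(n)=d(n)/n+(m/n)X(m)$, and the last term is $O(E)=o^*(E/b)$. This proves (4). Steadiness of $\tilde X$ follows from (4) and that of $X$. ∎

**Lemma 4** *Let $T$ be a term of $E_l$ in (3) with $T\to0$, and let $K>0$. There is a probe of level $l$ with $X=O(T)$ and $\liminf X/T\le-K$.*

*Proof.* Let $M$ be a positive integer. Below, $\kappa>0$ denotes a constant that depends only on the bonuses and on the choice of term.

*The sampling term.* Start with a probe of level 1 that pays $\pm M$ according to a fair coin. Its error is $MS(m)/m$, where $S$ is a simple random walk. By the LIL this is $O(w)$.

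To check steadiness, fix a rational $\delta>0$. Cover $[2^i,2^{i+1}]$ by $O(i^\delta)$ blocks of length $\lfloor2^ii^{-\delta}\rfloor$. By Hoeffding's maximal inequality, the walk moves more than $2^{i/2}i^{-\delta/4}$ from the start of a given block, within that block, with probability at most $2\exp(-i^{\delta/2}/2)$. These probabilities are summable over all blocks and all $i$. By the Borel–Cantelli lemma,

$$S(m')-S(m)=O\big(\sqrt m\,(\log m)^{-\delta/4}\big)\quad\text{when } m'-m=O\big(m(\log m)^{-\delta}\big).$$

So the probe is steady at scale $w$. Apply Lemma 3 a total of $l-1$ times, which is allowed because $T\to0$. The result has error

$$X(n)=\kappa M\,\frac{S(\lfloor n/2^{l-1}\rfloor)}{n\,b_1(n)\cdots b_{l-1}(n)}+o^*(T(n)).\tag{5}$$

By the LIL, $\liminf X/T$ is $M$ times a negative constant.

*The $k$-th exploration term.* Start with a probe of level $k$ that takes a step of reward 0 to a further node of the same call. That node offers one action of reward 0 and $M$ actions of reward $-1$, each ending the call.

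After its first trial, a bad action is chosen only when its bonus is at least 1. Its count at time $m$ is therefore at most $g(m)^{1/q}+1=o^*(m)$. It follows that the good action was last chosen at a time $t=m-o^*(m)$, when its index was $o^*(1)$. At that time each bad count $j$ satisfied $g(t)/j^q\le1+o^*(1)$. Hence every bad count at time $m$ is $(1+o^*(1))g(m)^{1/q}$.

The error of this probe is thus $-(M+o^*(1))s_k(m)$, so it is steady at scale $s_k$. Applying Lemma 3 a total of $l-k$ times gives

$$X(n)=-\big(\kappa M+o^*(1)\big)\frac{s_k(n)}{b_k(n)\cdots b_{l-1}(n)}.\tag{6}$$

In both cases, take $M$ large. ∎

*Proof of Theorem 2.* Apply Lemma 4 to the largest term of $E_L$, and make the probe the action of the root. ∎

### Failure Beyond the Threshold

**Lemma 5** *For every bonus (2) there is a constant $C$ with the following property. Let a node have two actions whose estimates after $m$ visits are $X(m)$ and $X'(m)$. Suppose $X\to0$ and $X(m)<-Cb(m)$ infinitely often. Then the share $f_n$ of the first action at time $n$ lies outside $[2/5,3/5]$ infinitely often.*

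*Proof.* For $m'\in[2m/3,3m/2]$ and real $j\in[m,3m]$, put

$$\phi(j)=g(j+m')\big(j^{-q}-m'^{-q}\big).$$

This is the bonus advantage of the first action when the counts are $(j,m')$. For large $m$ we have $|\phi'(j)|\le C_1b(m)/m$. Since $\alpha<q$, we also have $b'(j)\le-c_1b(m)/m$. The positive constants $C_1,c_1$ depend only on the bonus. With $C=C_1/c_1$, the function $\phi-Cb$ is nondecreasing on $[m,3m]$.

The sequence $Y=X+Cb$ tends to zero and is negative infinitely often. Each of its tails therefore has a last minimizer. So there are arbitrarily large $m$ with $Y(j)>Y(m)$ for all $j>m$.

Take such an $m$, and consider the time at which the first action is chosen while its count is $m$. Let $m'$ be the other count. If the share is outside $[2/5,3/5]$ at that time, we have found one of the required times. Otherwise $m'\in[2m/3,3m/2]$, and for integers $m<j\le3m$,

$$X(j)+\phi(j)=Y(j)+(\phi-Cb)(j)>X(m)+\phi(m)\ge X'(m').$$

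The first action is therefore chosen without interruption until its count is $3m$. Its share is then at least $2/3$. ∎

*Proof of Theorem 3.* We first choose a level $k<L$ and a term $T$ of $E_k$ such that

$$T\to0,\qquad b_k=O(T),\qquad w=O(T).$$

If the sampling term of $E_L$ does not vanish, take the least $k$ for which the sampling term of $E_{k+1}$ does not vanish, and let $T$ be the sampling term of $E_k$. Otherwise take the least $k$ with $E_{k+1}\not\to0$, and let $T$ be the largest term of $E_k$.

*Construction.* Form a task of level $k$ whose first node has two actions. Each pays an independent reward uniform on $[-1,1]$ and then continues with its own copy of the probe from Lemma 4. The average of the uniform rewards is eventually at most $w$ in absolute value. So both estimates tend to zero, and for large $K$ the hypothesis of Lemma 5 holds almost surely.

The two sequences of estimates are i.i.d., and each estimate has an atomless law. Hence the indices at this node are almost surely never equal, and $(f_n)_{n\ge2}$ has the same law as $(1-f_n)_{n\ge2}$. By Lemma 5, each of the events $\liminf f_n\le2/5$ and $\limsup f_n\ge3/5$ has probability at least $1/2$.

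Give the root two actions. The action *call* runs this task and then receives 1 if the task chose its first action, and 0 otherwise. The action *quit* pays $0.45$. Since *call* has $Q^u=1/2$, *quit* is suboptimal. The estimate of *call* after $n$ visits is $Q_n=f_n+o(1)$.

*Claim 1.* Convergence to any given $v$ is incompatible with at least one of the two events above.

*Claim 2.* On the event $\liminf f_n\le2/5$, there are infinitely many $n$ with $Q_n\le0.41$. At those counts the root recommends *quit*. If *call* is next chosen at root time $N$, then $B_L(N,n)\ge0.04$. Hence $n=O(Ns_L(N))=o(N)$, and the share of *quit* has upper limit 1.

*Convergence in probability.* Suppose the sampling term of $E_L$ does not vanish, and put $F=T/\sqrt{\log\log n}$. The scale $F/b_k$ is not $o^*(1)$, since $T/b_k\not\to0$. So $b_k=O(F)$. By (5), each of the two estimates at the level-$k$ node has the form

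$$F(m)\Big(W(\lfloor m/2^{k-1}\rfloor)/\sqrt m+o(1)\Big),$$

where $W$ is a nondegenerate centered random walk with bounded steps. For $k=1$ the uniform rewards are part of $W$, and for $k>1$ they contribute $o(F)$. The walks of the two actions are independent.

Choose $C'$ with $B_k(2n,2n/5)<C'b_k(n)$ for large $n$. By Donsker's theorem, there is $p>0$ such that for all large $n$, with probability at least $p$,

$$X(m)\ge C'b_k(n)\quad\text{and}\quad X'(m)\le0\qquad\text{for all }m\in[n/3,2n].$$

On this event, if $f_n\in[2/5,3/5]$, the first action is chosen at every time from $n$ to $2n-1$, which gives $f_{2n}\ge0.7$. So $f_n$ does not tend to $1/2$ in probability. It is bounded and has mean $1/2$, so it tends in probability to no constant. The same holds for $Q_n$. ∎

### Remaining Proofs

*Proof of Corollary 1.* For the first claim, $b_l$ is of order $n^{-\eta_l/2}$ and every $s_l$ is of order $n^{-1/2}$. The sampling term dominates (3) and has the stated order.

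For the second claim, the sampling term is $w/b^{L-1}$ and the largest exploration term is $b^{1/q-(L-1)}$.

For the third claim, $q_l\ge1$ implies $s_l/b_l\not\to0$. Assume therefore that $q_l<1$ for all $l<L$, and put $\beta_l=q_l-\alpha_l$. Then $E_l=n^{-v_l+o(1)}$, where

$$e_0=\tfrac12,\qquad v_l=\min(e_{l-1},\beta_l/q_l),\qquad e_l=v_l-\beta_l.$$

For $l<L$, the minimum is at most the weighted average $(1-q_l)e_{l-1}+\beta_l$. So $e_l\le(1-q_l)e_{l-1}$, and $v_L\le e_{L-1}\le e$. Equality holds for the admissible choice $\alpha_l=q_l(1-e_{l-1})$ at every level. ∎

*Proof of Theorem 4.* We use induction from the leaves. By the induction hypothesis, the nodes $y$ in Lemma 1 satisfy $U(y)\le D(y)=O(\log N(y))$. So the error of $Q(x,a)$ is $O(w(N(x,a)))$. This is $o(\rho(a))$, because $N(x)\ge N(x,a)$. From some time on, therefore, $|Q(x,a)-Q^u(x,a)|\le\rho(a)$ for every $a$, and every optimal action is a candidate.

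After that time, suppose an action $a$ that is suboptimal by $\Delta$ is chosen, and let $a^*$ be optimal. Then $N(x,a)\le N(x,a^*)$. Since $a$ is a candidate,

$$\Delta\le2\rho(a)+2\rho(a^*)\le4\rho(a).$$

Hence $U(x)=O(\log N(x))$. After the same time, an optimal action is chosen only when its count is smallest among the optimal actions. The differences between optimal counts thus remain bounded, and $D(x)=O(\log N(x))$. ∎
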